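# A Classification of Uncertainty Sets for which Independence Implies Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talak, Karaman, and Modiano showed that a collection of uncertainty variables factorizes over a directed acyclic graph exactly when it has the conditional independence properties of that graph. For undirected graphs this can fail. We determine when it holds, among all families of uncertainty sets over a finite alphabet that are closed under joining, projection, and conditioning. Every globally Markov member of a family factorizes if and only if the family is preserved by a majority operation. Every connected Markov member factorizes if and only if the family is congruence modular. The second condition also characterizes the families in which connectivity of the support can replace positivity in the Hammersley–Clifford theorem for probability distributions. For finitely generated families, this happens exactly when the uncertainty sets can be stored in polynomially many bits. Finally, when all posterior sets are connected, factorization passes from supports to Markov distributions exactly on the tractable side of the constraint satisfaction dichotomy.

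## I. Introduction

Graphical models rest on an agreement between two readings of a graph. In one, missing edges express conditional independence. In the other, cliques carry the local factors on which inference algorithms operate. The Hammersley–Clifford theorem says that the readings agree for strictly positive distributions [2]. Moussouris showed that they can disagree once some outcomes are impossible [3].

In the theory of uncertainty variables of Talak, Karaman, and Modiano [1], a set of possible outcomes takes the place of a distribution. They prove that the two readings agree on directed acyclic graphs [1, Theorem 4]. Observing some of the variables leads to undirected graphs, and there positivity is of no use. A set that excludes no outcome carries no information.

In practice, however, uncertainty sets are not arbitrary. One starts from a stock of priors and sensor models, and builds further sets by joining, projecting, and conditioning. For which of the resulting families does independence imply factorization? What takes the place of positivity? Is the answer related to the cost of storing these sets and computing with them, which was a main reason for introducing them?

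### A. Contribution

We answer these questions for every closed family over every finite alphabet, with variables allowed to be vectors. Call a set *connected* if one can move between any two of its points by changing one variable at a time. We prove that each statement below holds throughout a family if and only if the family satisfies the condition beside it.

| Statement | Condition | Theorem |
|---|---|---|
| Globally Markov sets factorize | majority operation | 1 |
| Connected Markov sets factorize | congruence modularity | 2 |
| Markov distributions factorize if the support does and all its posterior sets are connected | weak near-unanimity operation | 3 |
| Markov distributions with connected support factorize | congruence modularity | 4 |

The main tool for sets is a *critical point*: an impossible outcome that is consistent with a maximal collection of marginals. The sufficiency in Theorem 1 also holds over infinite domains.

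### B. Related Works

Geiger, Meek, and Sturmfels characterize factorization of an individual distribution by toric equations and a condition on its support [4]. The independence statements alone are known to suffice when the support has a *safe symbol*, a value to which any variable can always be reset. Chandgotia discusses this case and extends it by folding on bipartite graphs [5].

The closest result is due to Kahle and Sullivant [6, Theorem 6.1]. Addressing a problem of Lauritzen, they prove the Hammersley–Clifford theorem for binary distributions supported on the order ideals of a poset. Theorem 4 contains both their theorem and the safe symbol theorem. It also shows that no closed family beyond the modular ones has this property.

For sets, conditional independence is the multivalued dependency of database theory. The global Markov property is known to imply factorization on chordal graphs [7]. Baker and Pixley proved that a majority operation characterizes the families whose members are determined by *all* their two-variable marginals [8]. Theorem 1 shows that the edges of any graph for which the set is globally Markov already suffice.

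We borrow three ideas. Critical points are in the spirit of the critical relations of Kearnes and Szendrei [9]. Lemma 4 is a form of the pentagon construction in [10], [11]. Lemma 5 is a version of the contractibility theorems of Larose and Zádori [12] and of Meyer and Opršal [13], which we prove by Eckmann's argument for spaces with means [14].

### C. Notations

The variables $X_i$, for $i$ in a finite set $V$, have domains $D_i$ and a nonempty joint uncertainty set $U\subset\prod_i D_i$. We write $U_S$ for the projection of $U$ on $S\subset V$. A *posterior set* of $U$ is a set $\{x\in U\mid x_S=y\}$ with $y\in U_S$. The choice $S=\emptyset$ gives $U$ itself.

Graphs are undirected, with vertex set $V$. Cliques include single vertices and the empty set. Operations act on tuples coordinatewise. For equivalence relations, $\wedge$ is intersection and $\vee$ is the transitive closure of the union.

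### D. Organization

Section II defines Markov properties and closed families. Section III treats arbitrary sets, and Section IV treats connected ones. Section V relates the results to distributions and to computation, and Section VI concludes. The cited algebraic facts and the longer proofs are in the appendix.

## II. Closed Families of Uncertainty Sets

A *separation* of a graph $G$ is a pair $(I,J)$ with $I\cup J=V$ such that every edge lies within $I$ or within $J$.

> **Definition 1.** With respect to $G$, the set $U$
>
> 1. *factorizes* if $x\in U$ whenever $x_C\in U_C$ for all cliques $C$;
> 2. is *globally Markov* if, for every separation $(I,J)$, we have $x\in U$ whenever $x_I\in U_I$ and $x_J\in U_J$;
> 3. is *pairwise Markov* if this holds for the separations $(V\setminus\{i\},V\setminus\{j\})$ with $i,j$ distinct and non-adjacent.

The condition for $(I,J)$ is the conditional independence $X_{I\setminus J}\perp\!\!\!\perp X_{J\setminus I}\mid X_{I\cap J}$ of [1]. It holds exactly when $U$ can be described by constraints each of which involves only $x_I$ or only $x_J$. Each property in Definition 1 implies the next.

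A probability mass function $p$ factorizes if it is a product of nonnegative functions on cliques. It is Markov for $(I,J)$ if $p(x)=f(x_I)g(x_J)$ with $f,g\ge0$. Each of the three properties passes from $p$ to its support.

We now fix a finite alphabet $D$.

> **Definition 2.** A *closed family* $\mathcal K$ is a collection of subsets of the powers $D^n$ that contains the empty sets, the singletons, and the equality relation, and is closed under products, intersections, permutations of coordinates, and projections.

These families are also called relational clones with constants. They are closed under the joining, marginalization, and conditioning of [1]. A variable may be a vector, so that $D_i=D^{n_i}$. Then $U\in\mathcal K$ refers to $U$ as a subset of $D^{\sum n_i}$. The necessity proofs for Theorems 1, 2, and 4 use this freedom.

A *polymorphism* of $\mathcal K$ is an operation $f:D^k\to D$ under which every member of $\mathcal K$ is closed. Since singletons are members, $f(s,\dots,s)=s$. For $U\in\mathcal K$, let $\operatorname{Con}(U)$ be the set of equivalence relations on $U$ that belong to $\mathcal K$. It is a lattice under $\wedge$ and $\vee$, because a join is a finite composition of relations.

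> **Definition 3.**
>
> 1. A *majority* operation satisfies $m(t,s,s)=m(s,t,s)=m(s,s,t)=s$.
> 2. The family $\mathcal K$ is *(congruence) modular* if, in every $\operatorname{Con}(U)$, the inclusion $\alpha\subset\beta$ implies $\beta\wedge(\alpha\vee\gamma)=\alpha\vee(\beta\wedge\gamma)$.
> 3. A *weak near-unanimity* (WNU) operation has arity at least two and satisfies $w(s,\dots,s)=s$ and $w(t,s,\dots,s)=w(s,t,\dots,s)=\dots=w(s,\dots,s,t)$.

A family with a majority polymorphism is modular, and a modular family has a WNU polymorphism; see Appendix A. Over $\{0,1\}$, the solution sets of 2-CNF formulas have a majority polymorphism. Those of linear equations modulo 2 are modular without one. Those of Horn formulas have a WNU polymorphism but are not modular.

## III. Independence and Factorization

### A. Critical Points

In this subsection the domains are arbitrary. For any $x\in\prod_iD_i$, let
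$$\Delta(x)=\{S\subset V\mid x_S\in U_S\}.$$
This collection is closed under taking subsets, and it contains $V$ exactly when $x\in U$.

> **Definition 4.** A point $b\notin U$ is *critical* if no point $x\notin U$ has $\Delta(x)\supsetneq\Delta(b)$. We write $W(b)=\{x\mid\Delta(x)\supset\Delta(b)\}$.

> **Lemma 1.** For every $b'\notin U$ there is a critical point $b$ with $\Delta(b)\supset\Delta(b')$. For every critical point $b$:
>
> 1. $W(b)$ contains $U$ and $b$, and is closed under every coordinatewise operation under which $U$ is closed;
> 2. if $x\in W(b)$ and $x_S\in U_S$ for some $S\notin\Delta(b)$, then $x\in U$.

*Proof.* Since $V$ is finite, $\Delta$ takes finitely many values, which gives existence. The set $W(b)$ is defined by the constraints $x_S\in U_S$ for $S\in\Delta(b)$, and each $U_S$ inherits the closure properties of $U$. This gives the first part. The second part restates maximality. ∎

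> **Lemma 2.** Suppose that each $D_i$ carries a majority operation, and that $U$ is closed under the resulting coordinatewise operation $m$. If $b$ is critical, then $\Delta(b)$ has at most two maximal members.

*Proof.* Suppose that $I,J,K$ are distinct maximal members. The union of any two of them is not in $\Delta(b)$. Choose $p,q,r\in U$ that agree with $b$ on $I,J,K$, respectively. Put
$$c=m(p,q,r),\qquad u=m(p,b,r),\qquad v=m(p,q,b),\qquad s=m(c,u,v).$$
Then $c\in U$ and $u,v,s\in W(b)$. The majority identities give the following agreements.

| | on $I$ | on $J$ | on $K$ |
|---|---|---|---|
| $u$ equals | $b$ | $c$ | $b$ |
| $v$ equals | $b$ | $b$ | $c$ |
| $s$ equals | $b$ | $c$ | $c$ |

We apply the second part of Lemma 1 three times. Since $s=c$ on $J\cup K$, we get $s\in U$. Since $v=s$ on $I\cup K$, we get $v\in U$. Since $b=v$ on $I\cup J$, we get $b\in U$, a contradiction. ∎

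### B. The Global Markov Property

Chordal graphs need no assumption on the family [7]. All other graphs need the same one.

> **Theorem 1.** Let $\mathcal K$ be a closed family and let $G$ be a graph that is not chordal. The following are equivalent.
>
> 1. $\mathcal K$ has a majority polymorphism.
> 2. Every member of $\mathcal K$ that is globally Markov for $G$ factorizes over $G$.
>
> Moreover, over arbitrary domains and for any graph, a globally Markov set that is closed under a majority operation is defined by its vertex and edge marginals.

*Proof.* We first prove the last statement, which shows that (1) implies (2). Suppose that some point outside $U$ satisfies all vertex and edge marginals. By Lemma 1, a critical point $b$ does so too. By Lemma 2, the maximal members of $\Delta(b)$ are two sets $I$ and $J$, possibly equal. Every vertex and every edge lies in one of them, so $(I,J)$ is a separation. The global Markov property gives $b\in U$, a contradiction.

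That (2) implies (1) is shown in Appendix B. ∎

For example, a subset of $\mathbb R^n$ cut out by linear inequalities in at most two coordinates each is closed under the coordinatewise median. The last statement therefore covers the square noise model of [1, Section V], along with all its marginals and posterior sets.

Theorem 1 has no counterpart for distributions. On the binary cycle $1,2,3,4$, take $p(x)\propto 2^{x_1x_2x_3}$ on the majority-closed support $\{x_3=x_4\}$. It is globally Markov, since $x_3$ can be replaced by $x_4$ in the exponent. It does not factorize, since $x_1x_2x_3$ is not a sum of functions of two of these variables. This support is disconnected, which leads us to the next section.

## IV. Connected Uncertainty Sets

> **Definition 5.** A set is *connected* if any two of its points are joined by a sequence of its points in which consecutive terms differ in one variable. It is *totally connected* if all its posterior sets are connected.

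A support is connected exactly when the Gibbs sampler that updates one randomly chosen variable is irreducible. In a modular family, connectivity spreads both to posterior sets and to larger sets.

> **Lemma 3.** Let $\mathcal K$ be modular, let $U$ be connected, and let $W\in\mathcal K$ satisfy $U\subset W\subset\prod_iU_{\{i\}}$. Then $W$ is totally connected.

*Proof.* Let $\eta_S\in\operatorname{Con}(W)$ relate the points that agree on $S$, and let $\alpha_i=\eta_{V\setminus\{i\}}$.

Fix $i$. Every point of $W$ agrees in variable $i$ with some point of $U$. Every step of a path in $U$ lies in $\alpha_i$ or in $\eta_{\{i\}}$. Hence $\alpha_i\vee\eta_{\{i\}}$ relates all points of $W$.

If $i\notin S$, then $\alpha_i\subset\eta_S$, and the modular law gives
$$\eta_S=\eta_S\wedge(\alpha_i\vee\eta_{\{i\}})=\alpha_i\vee\eta_{S\cup\{i\}}.$$
Since $\eta_V$ is equality, iteration yields $\eta_S=\bigvee_{i\notin S}\alpha_i$. Thus two points of $W$ that agree on $S$ are joined by a path in $W$ that keeps $x_S$ fixed. ∎

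> **Theorem 2.** For a closed family $\mathcal K$, the following are equivalent.
>
> 1. $\mathcal K$ is modular.
> 2. For every graph, every connected pairwise Markov member of $\mathcal K$ factorizes.
> 3. For every graph, every connected globally Markov member of $\mathcal K$ factorizes.

*Proof.* Assume (1), and let $U\in\mathcal K$ be connected and pairwise Markov. Suppose that $U$ does not factorize. By Lemma 1, there is a critical point $b$ such that $\Delta(b)$ contains all cliques. The set $W(b)$ belongs to $\mathcal K$. It lies in $\prod_iU_{\{i\}}$ because vertices are cliques. By Lemma 3, it is totally connected.

Consider the variables in which a single change can move $b$ into $U$:
$$B=\{i\in V\mid V\setminus\{i\}\in\Delta(b)\}.$$
If $B$ contained two non-adjacent vertices, the pairwise Markov property would give $b\in U$. So $B$ is a clique, and some $c\in U$ has $c_B=b_B$.

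Take a path from $b$ to $c$ in $W(b)$ that keeps $x_B$ fixed. Some step leads from a point $x\notin U$ into $U$, and it changes a variable $j\notin B$. Hence $V\setminus\{j\}\in\Delta(x)$. But $\Delta(x)=\Delta(b)$, because $b$ is critical. So $j\in B$, a contradiction. This proves (2).

Clearly (2) implies (3). In Appendix C we show that (3) implies (1), by constructing a five-variable counterexample in every non-modular family. ∎

We next ask whether the weights that a distribution places on such a set also factorize.

## V. Relation with Distributions

### A. From Supports to Weights

> **Theorem 3.** For a closed family $\mathcal K$, the following are equivalent. In (2) and (3), the graph is arbitrary and $p$ ranges over distributions whose support is a totally connected member of $\mathcal K$.
>
> 1. $\mathcal K$ has a WNU polymorphism.
> 2. If $p$ is pairwise Markov, then it agrees on its support with a product of positive functions on cliques.
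> 3. If $p$ is globally Markov and its support factorizes, then $p$ factorizes.

*Proof.* To pass from (2) to (3), multiply each clique function by the indicator of the corresponding marginal of the support. Appendix D shows that (1) implies (2), and Appendix E shows that (3) implies (1). ∎

The assumption that the support factorizes cannot be dropped from (3); see Appendix F. Combining Theorems 2 and 3 gives the exact range of the Hammersley–Clifford theorem among closed families.

> **Theorem 4.** A closed family $\mathcal K$ is modular if and only if, for every graph, every pairwise Markov distribution whose support is a connected member of $\mathcal K$ factorizes. The same holds with "globally" in place of "pairwise".

*Proof.* Let $\mathcal K$ be modular, and let $p$ be such a distribution, with support $U$. By Theorem 2, $U$ factorizes. By Lemma 3 with $W=U$, it is totally connected. Since $\mathcal K$ has a WNU polymorphism, Theorem 3 gives $p=\prod_C\psi_C$ on $U$. Hence $p=\prod_C\psi_C\,\mathbb I_{U_C}$ everywhere.

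If $\mathcal K$ is not modular, Theorem 2 gives a connected, globally Markov member that does not factorize. The uniform distribution on it is globally Markov and does not factorize. ∎

The sets with a given safe symbol are connected and lie in one modular family; see Appendix A. The order ideals of a poset form a connected, majority-closed set. This recovers the safe symbol theorem and [6, Theorem 6.1]. Theorem 4 also covers every connected solution set of a 2-CNF formula. It covers every connected sublattice of a power of any finite lattice as well, since $(r\wedge s)\vee(s\wedge t)\vee(t\wedge r)$ is a majority operation.

### B. Relation with Computation

Suppose that $\mathcal K$ is generated by finitely many sets. Two known theorems give our conditions a computational meaning.

First, $\mathcal K$ is modular if and only if it has at most $2^{\mathrm{poly}(n)}$ members in $D^n$ [15], [16]. Second, consider the problem of deciding whether given observations are consistent with a given network of constraints drawn from the generators. It is solvable in polynomial time if $\mathcal K$ has a WNU polymorphism, and it is NP-complete otherwise [17], [18]. Theorems 3 and 4 therefore give the following.

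> **Corollary 1.** Let $\mathcal K$ be finitely generated.
>
> 1. The Hammersley–Clifford theorem holds for all connected supports in $\mathcal K$ if and only if the members of $\mathcal K$ in $D^n$ can be encoded in $\mathrm{poly}(n)$ bits.
> 2. If $\mathrm P\ne\mathrm{NP}$, the statements of Theorem 3 hold if and only if consistency of observations is decidable in polynomial time.

## VI. Conclusion

We classified the closed families of uncertainty sets in which independence determines factorization on undirected graphs. The condition is a majority operation for arbitrary sets, and congruence modularity for connected sets. Modularity is also the exact condition under which connectivity replaces positivity for distributions. For finitely generated families, it coincides with the existence of polynomial-size descriptions.

We have not classified the families in which all totally connected Markov sets factorize. Modularity is sufficient for this, and Appendix F shows that a WNU polymorphism is not.

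## Appendix

### A. Collection of Known Results

We identify a $k$-ary operation with its table, a vector in $D^{|D|^k}$. Applying an operation coordinatewise to tables is then composition.

**Fact 1** [19], [20]. A subset of $D^n$ belongs to $\mathcal K$ if and only if it is closed under all polymorphisms of $\mathcal K$.

In particular, $\mathcal K$ contains the set $Y$ of binary polymorphisms and the set $F$ of 4-ary polymorphisms. We denote the projections in $Y$ by $\mathbf 0(s,t)=s$ and $\mathbf 1(s,t)=t$, and those in $F$ by $e_1,\dots,e_4$.

Let $\beta,\gamma,\delta\in\operatorname{Con}(F)$ relate two operations when they agree on all arguments of the form $(s,t,t,s)$, $(s,s,t,t)$, and $(r,s,s,t)$, respectively. Put $\theta=\delta\vee(\beta\wedge\gamma)$.

**Fact 2** (Day [21]; see [11, Theorem 4.1]). If $e_1\mathrel\theta e_4$, then $\mathcal K$ is modular.

**Fact 3** [22], [23]. If $\mathcal K$ has no WNU polymorphism, then there are $D'\subset D$ and a surjection $\pi:D'\to\{0,1\}$ such that the preimage in $(D')^n$ of every subset of $\{0,1\}^n$ belongs to $\mathcal K$.

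We record three consequences used in the text.

*A majority polymorphism gives modularity.* In the chain $e_1,\ m(e_1,e_2,e_4),\ m(e_1,e_3,e_4),\ e_4$, the steps lie in $\beta\wedge\gamma$, $\delta$, and $\beta\wedge\gamma$. So Fact 2 applies.

*The sets with safe symbol $a$ generate a modular family.* Let $d(s_1,\dots,s_4)=s_1$ and $d'(s_1,\dots,s_4)=s_4$ when $s_2=s_3$, and let both equal $a$ otherwise. These operations preserve the singletons and every set in which coordinates can be reset to $a$. In the chain $e_1,d,d',e_4$, the steps lie in $\delta$, $\beta\wedge\gamma$, and $\delta$.

*A modular family has a WNU polymorphism.* Otherwise Fact 3 embeds the lattice of all partitions of the four-element set $\{0,1\}^2$ in $\operatorname{Con}((D')^2)$. That lattice is not modular.

### B. Proof of (2) implies (1) in Theorem 1

Following Baker and Pixley [8], let
$$T=\{(f(\mathbf1,\mathbf0,\mathbf0),\,f(\mathbf0,\mathbf1,\mathbf0),\,f(\mathbf0,\mathbf0,\mathbf1))\mid f\text{ a ternary polymorphism}\}\subset Y^3 .$$
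By Fact 1, $T\in\mathcal K$. It contains $(\mathbf1,\mathbf0,\mathbf0)$, $(\mathbf0,\mathbf1,\mathbf0)$, and $(\mathbf0,\mathbf0,\mathbf1)$. It contains $(\mathbf0,\mathbf0,\mathbf0)$ exactly when $\mathcal K$ has a majority polymorphism.

Let $1,\dots,\ell$ be a chordless cycle of $G$, with $\ell\ge4$. Fix the variables outside the cycle to constants, and define $U\in\mathcal K$ by
$$(x_1,x_2,x_3)\in T,\qquad x_k=x_{k+1}\quad(3\le k<\ell).$$

We check that $U$ is globally Markov. Let $(I,J)$ be a separation, with $1,2\in I$, say. Each equality lies on an edge, and hence on one side. If $I$ contains some $k\in\{3,\dots,\ell\}$, we rewrite the first constraint as $(x_1,x_2,x_k)\in T$. Otherwise the edges $\{2,3\}$ and $\{\ell,1\}$ lie in $J$, and the first constraint involves only $x_J$. So $U$ is globally Markov, and by (2) it factorizes.

Let $b$ equal $\mathbf0$ on the cycle and the fixed constants elsewhere. Every clique misses one of the groups $\{1\}$, $\{2\}$, $\{3,\dots,\ell\}$. Changing $b$ to $\mathbf1$ on that group gives a point of $U$. Thus $b$ satisfies all clique marginals, so $b\in U$ and $(\mathbf0,\mathbf0,\mathbf0)\in T$. ∎

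### C. Proof of (3) implies (1) in Theorem 2

We first show that a non-modular family contains an equivalence constraint that another variable can switch off.

> **Lemma 4.** If $\mathcal K$ is not modular, then there are equivalence relations $E_z$ on $Y$, for $z\in Y$, such that
>
> 1. the set $\{(z,u,v)\mid(u,v)\in E_z\}$ belongs to $\mathcal K$;
> 2. $E_{\mathbf0}=Y\times Y$ and $(\mathbf0,\mathbf1)\notin E_{\mathbf1}$.

*Proof.* For $z,u\in Y$, define
$$h(z,u)=z\big(u(e_2,e_3),\,u(e_1,e_4)\big)\in F .$$
Let $(u,v)\in E_z$ mean that $h(z,u)\mathrel\theta h(z,v)$.

The operation $h(z,u)$ takes the value $z(t,s)$ at $(s,t,t,s)$, and the value $u(s,t)$ at $(s,s,t,t)$. So for every $k$-ary polymorphism $f$, the two operations
$$f\big(h(z_1,u_1),\dots,h(z_k,u_k)\big)\quad\text{and}\quad h\big(f(z_1,\dots,z_k),f(u_1,\dots,u_k)\big)$$
are related by $\beta\wedge\gamma\subset\theta$. Since $\theta$ is closed under $f$, it follows that the set in the first part is closed under $f$. By Fact 1 it belongs to $\mathcal K$.

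For every $u$, the operation $h(\mathbf0,u)=u(e_2,e_3)$ is $\delta$-related to $e_2$. Hence $E_{\mathbf0}=Y\times Y$. Finally, $h(\mathbf1,\mathbf0)=e_1$ and $h(\mathbf1,\mathbf1)=e_4$, and these are not $\theta$-related by Fact 2. ∎

Now let $\mathcal K$ be non-modular. Let $G$ consist of the cycle $1,2,3,4$ and a vertex $5$ adjacent to all four. Define $U\subset Y^5$ by the two constraints
$$(x_3,x_4)\in E_{x_5},\qquad (x_3,\mathbf0)\in E_{x_1}\vee E_{x_2}\vee E_{x_5}.$$
The join equals the $|Y|$-fold composition of $E_{x_1}\circ E_{x_2}\circ E_{x_5}$. Hence $U\in\mathcal K$.

*The set is connected.* It contains every point of $Y^5$ with $x_5=\mathbf0$, and every point of $U$ is at most one step from such a point.

*The set is globally Markov.* The only separations with $I,J\ne V$ come from the non-edges $\{2,4\}$ and $\{1,3\}$. The first constraint omits $x_2$ and the second omits $x_4$, which handles $\{2,4\}$. Given the first constraint, we may replace $x_3$ by $x_4$ in the second. Then the first omits $x_1$ and the second omits $x_3$, which handles $\{1,3\}$.

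*The set does not factorize.* The point $b=(\mathbf1,\dots,\mathbf1)$ violates the second constraint. Changing either $b_1$ or $b_2$ to $\mathbf0$ gives a point of $U$. So $b_C\in U_C$ for every clique $C$ that misses $1$ or $2$. Any other clique lies in $\{1,2,5\}$, and changing both $b_3$ and $b_4$ to $\mathbf0$ also gives a point of $U$. Thus $b$ satisfies all clique marginals. ∎

### D. Proof of (1) implies (2) in Theorem 3

Let $w$ be a $k$-ary WNU polymorphism, and let $U\in\mathcal K$ be totally connected. A *box* is a nonempty product set $\prod_iB_i$ contained in $U$. For a posterior set $P$, let $N(P)$ be the simplicial complex whose faces are the sets of boxes that have a common point in $P$.

> **Lemma 5.** The complex $N(P)$ is connected, and its real homology vanishes in all positive degrees.

*Proof.* Every vertex is equal or adjacent to a singleton box $\{x\}$ with $x\in P$. If $x,x'\in P$ differ in one variable, then $\{x,x'\}$ is a box adjacent to both $\{x\}$ and $\{x'\}$. So $N(P)$ is connected. Write $N$ for its geometric realization.

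For boxes $B^1,\dots,B^k$, the set $w(B^1,\dots,B^k)=\{w(x^1,\dots,x^k)\mid x^j\in B^j\}$ is again a box. Using barycentric coordinates $\lambda^j$, define
$$\Phi(\lambda^1,\dots,\lambda^k)=\sum_{B^1,\dots,B^k}\lambda^1(B^1)\cdots\lambda^k(B^k)\,[w(B^1,\dots,B^k)].$$
If the boxes carrying $\lambda^j$ share $x^j\in P$, then the boxes carrying the right side share $w(x^1,\dots,x^k)\in P$. So $\Phi:N^k\to N$ is well defined and continuous.

Since $w(x,\dots,x)=x$, the points $\lambda$ and $\Phi(\lambda,\dots,\lambda)$ lie in a common face. Hence the composition of $\Phi$ with the diagonal map is homotopic to the identity.

Fix $o\in P$. Let $\iota_j:N\to N^k$ put its argument in position $j$ and the vertex $\{o\}$ in all other positions. By the WNU identities, all the maps $\Phi\circ\iota_j$ equal one map $g:N\to N$.

Suppose that $q\ge1$ is least with $H_q(N;\mathbb R)\ne0$. By the Künneth formula, the diagonal induces $\sum_j(\iota_j)_*$ on $H_q$. Therefore $k\,g_*$ is the identity on $H_q(N;\mathbb R)$. But $g_*$ has an integer matrix in a basis of integral homology modulo torsion. This is impossible for $k\ge2$. ∎

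We now glue factorizations on boxes by a Mayer–Vietoris argument. Let $\Gamma$ be a nonempty collection of subsets of $V$ that is closed under taking subsets. For $B\subset U$, let $L_\Gamma(B)$ be the space of real functions on $B$ of the form $\sum_{S\in\Gamma}\phi_S(x_S)$.

If $B$ is a box and $o\in B$, then the products $\prod_{i\in S}\mathbb I[x_i=a_i]$, with $S\subset V$ and $a_i\in B_i\setminus\{o_i\}$, form a basis of the functions on $B$. Those with $S\in\Gamma$ span $L_\Gamma(B)$. So on a box,
$$L_{\Gamma\cup\Gamma'}=L_\Gamma+L_{\Gamma'},\qquad L_{\Gamma\cap\Gamma'}=L_\Gamma\cap L_{\Gamma'}.\tag{$*$}$$

> **Lemma 6.** If the restriction of $\phi:U\to\mathbb R$ to every box $B$ lies in $L_\Gamma(B)$, then $\phi\in L_\Gamma(U)$.

*Proof.* Order the boxes. For a set $\sigma$ of boxes with a common point, let $B_\sigma$ be their intersection, which is a box. Form the Čech complex
$$C^q(\Gamma)=\bigoplus_{|\sigma|=q+1}L_\Gamma(B_\sigma),\qquad q\ge0,$$
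whose differential is the alternating sum of restrictions. Its cohomology $H^0(\Gamma)$ is the space of functions satisfying the hypothesis. We show that $H^0(\Gamma)=L_\Gamma(U)$ and that $H^q(\Gamma)=0$ for $q\ge1$, by induction on the number of maximal members of $\Gamma$.

Suppose first that $\Gamma$ has one maximal member $S$. An element of $L_\Gamma(B_\sigma)$ is then a function on the projection $(B_\sigma)_S$. A value $y$ lies in this projection exactly when $\sigma$ is a face of $N(P_y)$, where $P_y=\{x\in U\mid x_S=y\}$. So $C^\bullet(\Gamma)$ is the direct sum, over $y\in U_S$, of the real cochain complexes of the $N(P_y)$. Lemma 5 gives both claims.

Otherwise, let $\Gamma'$ be generated by one maximal member and $\Gamma''$ by the others. Each of $\Gamma'$, $\Gamma''$, and $\Gamma'\cap\Gamma''$ has fewer maximal members than $\Gamma$. By $(*)$, the sequence
$$0\to C^\bullet(\Gamma'\cap\Gamma'')\to C^\bullet(\Gamma')\oplus C^\bullet(\Gamma'')\to C^\bullet(\Gamma)\to0$$
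is exact, where the maps are $c\mapsto(c,-c)$ and addition. By induction, $H^{q+1}(\Gamma'\cap\Gamma'')=0$ for all $q\ge0$. The long exact sequence then shows that $H^q(\Gamma')\oplus H^q(\Gamma'')\to H^q(\Gamma)$ is onto. Both claims follow. ∎

Now let $p$ be pairwise Markov with support $U$. For non-adjacent $i,j$, let $\Gamma_{ij}$ consist of the sets that do not contain both. The Markov property gives $\log p\in L_{\Gamma_{ij}}(B)$ on every box $B$. The intersection of all the $\Gamma_{ij}$ is the collection $\Gamma$ of cliques. By $(*)$, we have $\log p\in L_\Gamma(B)$ on every box. Lemma 6 gives $\log p\in L_\Gamma(U)$, which is (2). ∎

### E. Proof of (3) implies (1) in Theorem 3

We first give a binary counterexample. Start from Moussouris's set [3],
$$M=\{0000,\,1000,\,1100,\,1110,\,1111,\,0111,\,0011,\,0001\}.$$
Under single changes, $M$ is a cycle of length eight. Fixing one variable leaves four consecutive points, and a nonempty intersection of such half-cycles is an arc. So $M$ and $M\times\{0,1\}$ are totally connected.

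Let $G$ have vertices $1,\dots,5$ and all edges except $\{1,3\}$, $\{2,5\}$, and $\{4,5\}$. Each value of $(x_2,x_4)$ leaves two points of $M$, which differ in one variable. So $M$ is defined by its marginals on the cliques $\{1,2,4\}$ and $\{2,3,4\}$, and $M\times\{0,1\}$ factorizes. Put
$$p(x)\propto\mathbb I_M(x_1,x_2,x_3,x_4)\,2^{x_1x_3x_5}.$$
The formula shows that $X_5$ is independent of $(X_2,X_4)$ given $(X_1,X_3)$. Also, $X_1$ and $X_3$ are independent given the rest, because one of them is then constant. These statements cover all separations, so $p$ is globally Markov.

The maximal cliques containing $5$ are $\{1,5\}$ and $\{3,5\}$. If $p$ factorized, the ratio of its values at $x_5=1$ and $x_5=0$ would give $2^{x_1x_3}=f(x_1)g(x_3)$ on $M$. This is impossible, since all four values of $(x_1,x_3)$ occur in $M$.

If $\mathcal K$ has no WNU polymorphism, take $\pi$ from Fact 3. Define $p'(x)\propto p(\pi(x_1),\dots,\pi(x_5))$ on $(D')^5$, and let $p'$ vanish elsewhere. Then $p'$ is globally Markov, and its support belongs to $\mathcal K$ and factorizes. The support is totally connected, because paths lift and the preimage of each point is a product set. A factorization of $p'$, restricted to one preimage of $0$ and one of $1$, would factorize $p$. So (3) fails. ∎

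### F. A Horn Example

Let $U\subset\{0,1\}^6$ consist of the points $(y_1,y_2,y_3,u_1,u_2,u_3)$, other than the all-ones point, that satisfy $y_tu_t\le u_{t+1}$ for all $t$ modulo 3. It is closed under the minimum, which is a WNU operation. Let $G$ have all edges except the three pairs $\{y_t,u_{t+2}\}$.

Given the three inequalities, excluding the all-ones point is equivalent to $y_1y_2y_3u_t=0$, for any one $t$. With this description, no constraint contains both $y_t$ and $u_{t+2}$. So $U$ is globally Markov.

To see that $U$ is totally connected, let $x^0$ be the least point of a posterior set and let $x\ne x^0$ be another of its points. We show that some variable in which they differ can be lowered in $x$. A variable $y_t$ can always be lowered, so assume that they agree in all $y_t$. If they differ in $u_t$ and it cannot be lowered, then $y_{t-1}=u_{t-1}=1$ in $x$, and so $u_{t-1}=0$ in $x^0$. Were no differing variable lowerable, going around the cycle would make $x$ the all-ones point, which is excluded.

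Finally, every clique either misses some $y_t$ or equals $\{y_1,y_2,y_3\}$. Lowering that $y_t$, or all three $u_t$, moves the all-ones point into $U$. So this point satisfies all clique marginals, and $U$ does not factorize. Neither does the uniform distribution on $U$.
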